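# Depth First Search for Matchings. Tight Bounds for the Kameda–Munro Heuristic

Claude

*Autonomous unpublished manuscript*

**Abstract:** The depth first search of Kameda and Munro can miss augmenting paths. Fremuth-Paeger and Jungnickel, who reported this defect, suggested using the search as a heuristic. We determine its worst case for cardinality matching in simple graphs on $n$ nodes. With a fixed search order, the approximation ratio is exactly $2/3$. With random orders, and stopping only after $R$ consecutive failures, the expected number of missing edges is $\Theta(n\log n/\log(nR))$ for the worst graph and initial matching, provided that $R\le n^{\varepsilon n}$. For maximum degree four and $R\le e^{\varepsilon n}$, it is $\Theta(n/\log(nR))$, and this bound is attained even from the empty matching. Here, $\varepsilon>0$ is an absolute constant.

**Keywords:** matching heuristics; augmenting a matching; balanced network search; depth first search; random restarts; lower bounds

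## 1. INTRODUCTION OF THE SEARCH MODEL

Most matching algorithms manage blossoms by a disjoint set union process. Kameda and Munro [11] proposed a depth first search which uses stacks instead. Fremuth-Paeger and Jungnickel [6, Section 18] adapted it to balanced networks and reported the observation of Bergdolt [2] that it can overlook an augmenting path. They considered such failures to be rare, but noted that the matter had not been studied. They also recommended perturbing the search order, and they expected strong heuristics to result. We determine how much can be gained in this way in the worst case.

We treat the networks of cardinality matching problems and use the language of graphs. Let $G$ be a simple graph with $n\ge2$ nodes and matching number $\nu$. The **deficit** of a matching $M$ is $\nu-|M|$. A node is **free** if $M$ does not cover it. Every node $u$ has a list $L(u)$ of its neighbors other than its mate.

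The search is shown in Procedure 1. It keeps a stack $B_0,x_1,B_1,\dots,x_h,B_h$. Each $B_j$ is a blossom, possibly a single node, and its members are **outer**. Each $x_j$ is an **inner** node which is matched with the base of $B_j$.

**Procedure 1. The Kameda–Munro Search**

```
function SEARCH;
begin
erase all labels;
for every free node ρ, in the root order, do
  label ρ outer;  h := 0;  B[0] := {ρ};
  while h ≥ 0 do
    if the lists of all nodes in B[h] are exhausted
    then h := h − 1                                       (backtrack)
    else
      select u in B[h] whose list is not exhausted;
      read the next node v of L(u);
      if v is free and v ≠ ρ then return the path from ρ to v
      elif v is unlabeled then                            (grow)
        h := h + 1;  x[h] := v;  B[h] := {mate(v)};
        label v inner and mate(v) outer
      elif v is in B[j] for some j < h then               (shrink)
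        label x[j+1], ..., x[h] outer;
        merge x[j+1], B[j+1], ..., x[h], B[h] into B[j];
        h := j
      fi
    fi
  od
od;
return FALSE
end.
```

The node $u$ may be selected by any rule which depends only on the course of the search so far. The nodes labeled from one root form its **tree**.

This is the search described in [6], with the understanding that a shrinking operation locates the base of the new blossom correctly. There, an edge $uv$ between different blossoms is used for shrinking iff $L(v)$ is not exhausted. That test agrees with ours. If $v$ has left the stack, its list is exhausted. If $v\in B_j$ with $j<h$, then $v$ has not yet read $u$, because a node read by $v$ cannot afterward lie in a blossom above that of $v$.

In a **random call**, the root order and all lists are independent uniform permutations. The algorithm $KM(R)$ starts with some matching and makes independent random calls. It augments after every success and stops after $R$ consecutive failures. Thus, it makes at most $nR$ calls.

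We will use three facts throughout:

- **(F1)** All interior nodes of a returned path are on the stack, since the path is obtained by expanding the blossoms on the stack [5].
- **(F2)** A node which leaves the stack never returns during that call. An outer node leaves only after reading its entire list.
- **(F3)** Let the degrees be at most $\Delta$. Suppose that $\{w\}$ has just been put on the stack in a random call. Let $P$ be an alternating path which starts at $w$ with a nonmatching edge, has $t$ nonmatching edges, and is unlabeled except for $w$. Given the past, the search **follows** $P$ in its next $t$ readings with probability at least $\Delta^{-t}$. This holds because the lists involved are still unread.

Section 2 settles the case of a fixed order. Section 3 gives a guarantee for $KM(R)$. Our main results, Corollary 4.3 and Theorem 6.3, show that this guarantee is best possible up to constant factors, for arbitrary degrees and for bounded degrees, respectively.

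To our knowledge, the earlier negative results for this search consist of examples with a missed path [2, 6]. A correct depth first search, which uses set union, is due to Gabow and Tarjan [8]; see also [7, 12]. Limits of randomization are known for other heuristics. Dyer and Frieze [4] showed that a random edge order does not improve the asymptotic worst-case ratio of the greedy algorithm. The random walk algorithm of Dani and Hayes [3] needs exponential time from certain prescribed matchings. Banasik et al. [1] give such instances with expected time $\exp(\Theta(\sqrt n\log n))$, and report experiments in which these graphs are also hard from the empty matching. Those results concern different algorithms and are not used here.

## 2. A FIXED SEARCH ORDER

We recall from Hopcroft and Karp [10] that a matching with deficit $k$ admits $k$ node-disjoint augmenting paths.

**Theorem 2.1.** *If a call of SEARCH fails, then $|M|\ge\frac23\nu$. There are arbitrarily large planar graphs of maximum degree three on which repeated calls, starting from the empty matching and using ascending node order, end with $|M|=\frac23\nu$.*

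*Proof.* Suppose that the call fails. Clearly, no two free nodes are adjacent. Assume that $(f,u,v,g)$ is an augmenting path. Since $f$ reads $u$, the nodes $u,v$ are labeled in some tree, say with root $\rho$. By symmetry, let $v$ be the one which is outer from the beginning.

The node $v$ reads $g$, so that $g=\rho$. At this point, $u$ is on the stack, and after this reading the stack is a single blossom. Hence, $u$ is outer and reads $f\ne\rho$ at some time, a contradiction. Thus, every augmenting path has at least two matching edges, and $|M|\ge2(\nu-|M|)$.

Now consider the graph on the nodes $1,\dots,6$ with the edges
$$12,\quad13,\quad15,\quad24,\quad34,\quad35,\quad46.$$
It has the perfect matching $\{12,35,46\}$. The first two calls return $(1,2)$ and $(3,1,2,4)$, which gives $M=\{13,24\}$.

The third call grows the path $(5,1,3,4,2)$. Node 2 reads the inner node 1, and the nodes 2 and 4 leave the stack. Then, 3 reads 5 and the blossom $\{5,1,3\}$ is shrunk. Node 1 is now outer, but its neighbor 2 has left the stack. Hence, 4 remains inner, and both roots 5 and 6 fail. Disjoint copies of this graph, numbered consecutively, give the assertion. ■

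## 3. A GUARANTEE FOR RANDOM SEARCH ORDERS

A random search may follow a short augmenting path by chance. This idea has been used for repeated random walks, for example by Henzinger et al. [9]. In our setting, a single call gives every member of a family of disjoint paths its own chance.

**Theorem 3.1.** *Let the degrees of $G$ be at most $\Delta$, where $\Delta\ge2$.*

(a) *If $M$ has deficit $k\ge1$, a random call fails with probability at most $\exp(-\frac k2\Delta^{-n/k})$.*

(b) *For every initial matching and every $R\ge1$, the expected deficit of the result of $KM(R)$ is $O(n\log\Delta/\log(nR))$.*

*Proof.* Among $k$ disjoint augmenting paths, at least $k/2$ have at most $2n/k$ nodes and, hence, at most $n/k$ nonmatching edges. Let $P$ be such a path. The first labeling operation which affects $P$ either makes an end of $P$ a root or labels a matching edge of $P$. In both cases, (F3) shows that the search then follows $P$ to a free end with probability at least $\Delta^{-n/k}$.

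This trial is decided by the time the trial for another path starts. In a failing call, all trials take place and are lost. This proves (a).

Put $N=nR$ and $k_0=4n\ln\Delta/\ln N$. For $k\ge k_0$, we have $\Delta^{-n/k}\ge N^{-1/4}$ and $Rk/2\ge N/\ln N$. By (a), the algorithm stops at deficit $k$ with probability at most $\exp(-N^{3/4}/\ln N)$. The expected deficit is therefore at most
$$k_0+nN\exp(-N^{3/4}/\ln N)=O(k_0).\qquad■$$

This proof makes no use of backtracking or shrinking. Nevertheless, the bound cannot be improved in general.

## 4. A DENSE COUNTEREXAMPLE

We construct a matching with many disjoint augmenting paths, all of which are missed by almost every call. Let $k\ge2$ be even and $l\ge6$. We first define a digraph $D$ on the nodes $(i,j)$ with $1\le i\le k$ and $1\le j\le4l$. We call $i$ the **row** of the node. The part $Q_r$, $r=1,\dots,4$, consists of the nodes with $(r-1)l<j\le rl$, and such a node has **level** $j-(r-1)l$. There are three kinds of arcs:

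- **Forward arcs** from $(i,j)$ to $(i,j+1)$.
- **Return arcs** from every node of $Q_3$ to every node of $Q_2$, and from every node of $Q_4$ to every node of $Q_1$.
- **Reset arcs** within $Q_3$ and within $Q_4$, from every node of level at least 3 to every node of level 2.

The graph $G_{k,l}$ has two nodes $p(w),q(w)$ for every node $w$ of $D$. The edges $p(w)q(w)$ form the matching $M$. Every arc $(w,\tilde w)$ gives an edge $q(w)p(\tilde w)$. We add free nodes $g_1,\dots,g_k$ and the edges $g_ip(i,1)$. Finally, we join $q(2i-1,4l)$ to $q(2i,4l)$ for $1\le i\le k/2$.

This graph has $k(8l+1)$ nodes. The last two kinds of edges and the edges of the forward arcs form a perfect matching. Hence, $M$ has deficit $k/2$.

Let $g_{i_0}$ be the first root. Until level $l$ of $Q_4$ is reached, outer nodes have only $p$-nodes as neighbors, so that there is neither shrinking nor augmentation. Up to this moment, the call is an ordinary depth first search of $D$ from $(i_0,1)$ with independent random arc orders.

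**Lemma 4.1.** *Let $(X,Y)$ be $(Q_2,Q_3)$ or $(Q_1,Q_4)$, and let $X_z$ be the part of $X$ in row $z$. The probability that level $l$ of $Y$ is visited before any node of $X_z$ is at most $2(kl)^{-(l-3)/2}$.*

*Proof.* We observe the search until it first visits $X_z$ or level $l$ of $Y$. During this period, it cannot backtrack from a node of $Y$, since every such node has $l$ arcs into $X_z$. Hence, a node of $Y$ can read an arc only while it is the most recently visited node of $Y$.

When a node of $Y$ reads an arc, its $l$ arcs into $X_z$ are still unread. Given that it reads one of these or its forward arc, the forward arc has probability at most $1/(l+1)$. Thus, the nodes of $Y$ read $t$ or more forward arcs during the period with probability at most $(l+1)^{-t}$.

A node of level 2 is entered by a forward arc, or by a reset arc from the most recently visited node of $Y$. In the latter case, that node has level at least 3 and was itself entered by a forward arc. So each visit to level 2 requires a new forward arc within $Y$. It follows that $t$ nodes of level 2 are visited during the period with probability at most $(l+1)^{-t}$.

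Suppose that the period ends at level $l$, after exactly $t$ visits to level 2. Going backward from the end, we see that the last $l-1$ visited nodes of $Y$ lie in one row and have the levels $2,\dots,l$. At each of the levels $3,\dots,l-1$, the forward arc must precede the $l$ arcs into $X_z$ and the $k-t$ reset arcs to unvisited nodes. These lists are unread at the time of the $t$-th visit to level 2. The probability in question is therefore at most
$$\sum_{t=1}^k(l+1)^{-t}\,(l+1+k-t)^{-(l-3)}.$$

For $t\le k/2$, we have $l+1+k-t\ge\sqrt{kl}$, so these terms contribute at most $(kl)^{-(l-3)/2}$. The other terms contribute at most $2^{-k}l^{-(l-3)}$. This is at most $\max\{k,l\}^{-(l-3)}$, since $2^k\ge(k/l)^l\ge(k/l)^{l-3}$ for $k\ge l$. The assertion follows. ■

**Theorem 4.2.** *A random call for $G_{k,l}$ and $M$ succeeds with probability at most $(kl)^{-(l-5)/2}$.*

*Proof.* Lemma 4.1 describes $2k$ events, whose total probability is at most
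$$4k(kl)^{-(l-3)/2}\le(kl)^{-(l-5)/2}.$$
Suppose that none of them occurs.

The nodes of $Q_1\cup Q_2$ have no outgoing arcs except forward arcs. Hence, the first visit to a row of $Q_2$ continues directly to the last node of that row in $Q_2$. All nodes $(i,2l)$ are therefore visited before $Q_4$ is entered.

Let $z\ne i_0$. The first visit to row $z$ of $Q_1$ uses a return arc from $Q_4$, and it occurs before level $l$ of $Q_4$ is reached. The search runs forward through $(z,l)$ until it meets a visited node, which happens at $(z,2l)$ at the latest. Then, it backtracks to $Q_4$. Thus, $p(z,l)$ leaves the stack before any path can be returned.

Every augmenting path has an end $g_z$ with $z\ne i_0$. From this end, it must begin with $g_z,p(z,1),q(z,1),\dots,p(z,l)$. By (F1) and (F2), it cannot be returned from any root. ■

For example, let $l=6$. Then, $M$ has $48/49$ of the maximum size, and a call succeeds with probability at most $(6k)^{-1/2}$.

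**Corollary 4.3.** *Let $nR\le n^{n/400}$. There are a graph on $n$ nodes and an initial matching for which, with probability at least $1-1/n$, the algorithm $KM(R)$ ends with deficit at least*
$$\frac{n\ln n}{324\ln(nR)}.$$

*Proof.* Put $\lambda=\ln(nR)/\ln n$, so that $1\le\lambda\le n/400$. Let $l=\lceil4\lambda\rceil+5$. Then, $8l+1\le81\lambda\le n/4$. Let $k$ be the largest even integer with $k(8l+1)\le n$, and fill up $G_{k,l}$ with isolated nodes.

We have $k\ge n/(2(8l+1))$ and, hence, $kl\ge n/18\ge\sqrt n$. By Theorem 4.2, a call succeeds with probability at most $n^{-\lambda}=1/(nR)$. If the first $R$ calls fail, the deficit is $k/2\ge n/(324\lambda)$. ■

This matches Theorem 3.1(b) with $\Delta=n$.

## 5. ONE-WAY VALVES

The preceding example prescribes the initial matching. To start from the empty matching, we need an obstacle which works for every matching that the algorithm may produce.

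A **valve** is the graph $H$ with the nine nodes $\alpha,\beta,a,b_1,b_2,c,e_1,e_2,e_3$ and the following edges:

- Every $e_i$ is adjacent to every node of $I=\{\beta,a,b_1,b_2\}$.
- The node $c$ is adjacent to $b_1$ and $b_2$.
- The node $\alpha$ is adjacent to $a$ and $c$.

Thus, $H-\alpha$ is bipartite with the classes $I$ and $O=\{c,e_1,e_2,e_3\}$. We call $\alpha$ the **lower port** and $\beta$ the **upper port**.

A **chain** is a sequence of valves in which consecutive valves are joined by one edge between ports, called a **link**. No port has two links, so the maximum degree is four. A **slope** is a sequence of consecutive valves in which every link joins the upper port of one valve to the lower port of the next. The direction from lower to upper ports is **upward**.

Let $M$ be any matching of a chain. A valve is **dirty** if it contains a free node and **clean** otherwise. By parity, exactly one link at a clean valve belongs to $M$.

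**Lemma 5.1.**

(a) *If a valve contains at least two free nodes, each of them is an end of an augmenting path within the valve.*

(b) *For every link at a dirty valve, some alternating path starts with this link, continues within the valve, and ends at a free node of the valve.*

*Proof.* We claim the following for every $S\subseteq\{\alpha,\beta\}$: If a matching of $H-S$ misses at least two nodes, then every missed node $v$ is an end of an augmenting path in $H-S$.

The cycle $(\alpha,a,e_1,\beta,e_2,b_1,e_3,b_2,c)$ shows that $H-w$ has a perfect matching for every node $w$. If $|S|=1$, take the symmetric difference with a perfect matching of $H-S$. If $S=\emptyset$, take it with a perfect matching of $H-w$, where $w\ne v$ is also missed.

If $S=\{\alpha,\beta\}$, then some $w\in\{a,b_1,b_2\}$ and at least two nodes of $O$ are missed, among them some $e_i$. Hence, $v$ has a missed neighbor unless $v=c$. For $v=c$, either $b_1$ is missed or $(c,b_1,\mathrm{mate}(b_1),w)$ is augmenting. This proves the claim.

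Let $S$ be the set of ports which are covered by links in $M$. The claim gives (a). For (b), let $\pi$ be the port of the given link. If $\pi$ is free, the link itself will do. If $\pi\in S$, apply the claim to $S\setminus\{\pi\}$ and $v=\pi$. Otherwise, apply it to $S\cup\{\pi\}$ and $v=\mathrm{mate}(\pi)$. ■

The search **crosses** a link $uv$, and **enters** the valve of $v$, if $uv\notin M$ and $u$ reads $v$, or if $uv\in M$ and $u$ is labeled inner. A valve is **touched** if one of its nodes is labeled. Put $\gamma=4^{-5}$. By (F3), the search follows any alternating path of Lemma 5.1, in either direction, with probability at least $\gamma$, provided that the nodes ahead are unlabeled.

**Lemma 5.2.** *Suppose that a random call enters a valve which was untouched before.*

(a) *If the valve is dirty, then with probability at least $\gamma$ the search stays inside it and finds one of its free nodes.*

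(b) *If the valve is clean, is entered at $\beta$, and has a link at $\alpha$, then the search certainly crosses this link, and it stays inside the valve until then.*

(c) *If the valve is clean and is entered at $\alpha$ by a link in $M$, then with probability at least $\gamma$ the search never leaves it through the link at $\beta$.*

*Proof.* Part (a) follows from Lemma 5.1(b).

For (b), note that links are bridges. So the search stays in the valve until it crosses the link at $\alpha$ or backtracks out of the valve. We exclude the latter.

First, let the link at $\alpha$ be in $M$. Then, $\beta$ is inner, and its mate is some $e_i$. Until $\alpha$ is read, the search runs in the bipartite graph $H-\alpha$, with outer nodes in $O$. Since $e_i$ is adjacent to all of $I$, it cannot backtrack out of the valve before $c$ has become outer and has read $\alpha$. But reading $\alpha$ crosses the link.

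Next, let the link at $\beta$ be in $M$, so that $\beta$ is outer. By (F2), it suffices to show that $\alpha$ becomes outer. The four nodes of $O$ are matched with $a,b_1,b_2,\alpha$, and hence $\alpha c\in M$. Until this edge is labeled, the search runs in $H-\alpha-c$, with outer nodes in $I$. Since $\beta$ is adjacent to all $e_i$, the edge $\alpha c$ is labeled eventually. If $c$ is labeled inner, we are done.

Otherwise, $\alpha$ is inner, and $c$ next reads some $b_j$. If $b_j$ is already labeled, it is outer, and it is still on the stack because it has not read $c$. The resulting shrinking operation makes $\alpha$ outer. If $b_j$ is unlabeled, its mate $e_i$ becomes outer. This node reads $\beta$ before leaving the stack, and $\alpha$ is outer from then on.

For (c), the graph $H-\alpha$ is perfectly matched. By symmetry, assume that $ae_1,b_1c,b_2e_2,\beta e_3\in M$. With probability at least $\gamma$, the search follows
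$$(\alpha,a,e_1,b_1,c,b_2,e_2,\beta,e_3).$$
All nodes of $L(e_3)$ are then inner. Hence, $\beta$ leaves the stack as an inner node and never reads its link. ■

A tree **passes** a valve if its root lies on one side of the valve and it crosses the link on the other side. Put $\theta=\sqrt{1-\gamma}$.

**Lemma 5.3.** *A tree cannot pass a valve which was touched by an earlier tree of the same call. Given the past up to its entry into a sequence of consecutive valves, a tree passes all of them with probability at most*

(a) *$(1-\gamma)^d$, if $d$ of them are dirty;*

(b) *$\theta^{d-1}$, if they are $d$ valves of a slope and are entered from below.*

*Proof.* A passing tree labels both ports. So, for the first assertion, it suffices to show that the first tree which touches a valve labels a port if it fails. This is clear if its root is outside the valve, is a port, or is adjacent to a port. Otherwise, the root is some $b_j$. Then, all four nodes of $O$ are labeled together with their mates. These mates are the nodes of $(I\cup\{\alpha\})\setminus\{b_j\}$, which include both ports.

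Now (a) follows from Lemma 5.2(a). Of two consecutive clean valves in a slope, one has its lower link in $M$. Hence, at least $\lfloor d/2\rfloor$ of the valves in (b) are covered by Lemma 5.2(a) or (c), and $(1-\gamma)^{\lfloor d/2\rfloor}\le\theta^{d-1}$. ■

## 6. STARTING FROM THE EMPTY MATCHING

Let $s\ge2$ be even. The chain $\Gamma$ consists of four consecutive slopes $S_1,S_2,S_3,S_4$ with $s+1,s,s,s+1$ valves. From left to right, $S_1$ and $S_3$ run upward, whereas $S_2$ and $S_4$ run downward. The three links between the slopes are called **junctions**. For a node $z$, let $d(z)$ be the number of valves strictly between the valve of $z$ and the nearest junction. At most 54 nodes share a value of $d$.

The chain has a perfect matching: Take every second link, beginning with the first, and complete the matching within each valve. Since $S_1$ has odd order, every perfect matching uses a junction. We will show that, with constant probability, the algorithm never uses one.

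An augmentation is **internal** if its path lies in one slope and **crossing** otherwise. In the next two lemmas, we consider a random call for a matching of $\Gamma$ which contains no junction and leaves $m$ free nodes. All constants $C_i$ are absolute.

The **target** of a free node $z$ is its own valve if this contains a second free node. Otherwise, it is the nearest dirty valve below $z$ in the same slope, if there is one. At most four free nodes have no target. During a call, $z$ is **ready** if it has a target and neither its valve nor its target is touched.

**Lemma 6.1.**

(a) *If a ready node is chosen as a root, then with probability at least $\gamma^2$ its tree finds a free node in the target, and touches no dirty valves except that of the root and the target.*

(b) *Every free node becomes a root with probability at most $C_1/m$.*

*Proof.* If the target is the valve of the root, (a) follows from Lemma 5.1(a). Otherwise, the root is the only free node of its valve. By Lemma 5.1(b), the search goes directly across the lower link with probability at least $\gamma$. The clean valves between this link and the target are untouched, since every tree starts in a dirty valve. Now apply Lemma 5.2(b) to these valves and Lemma 5.2(a) to the target.

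For (b), we may assume that $m\ge40$. A **step** is the choice of a root or the entry into an untouched dirty valve. Each step touches at most one new dirty valve. Such a valve contains at most nine free nodes and is the target of at most one further node. After $i\le m/40$ steps, at most $4+10i\le m/2$ free nodes are therefore not ready.

Consider one of the first $m/40$ steps. By (a) and Lemma 5.2(a), the call ends after at most one further step with conditional probability at least $\gamma^2/2$. So step $i\le m/40$ takes place with probability at most
$$(1-\gamma^2/2)^{\lfloor(i-1)/2\rfloor}.$$
If this step is the choice of a root, a given node is chosen with probability at most $2/m$. Summing over $i$ gives $O(1/m)$. The probability that step $\lfloor m/40\rfloor$ is reached is also $O(1/m)$. ■

A free node is **lonely** if it is the only free node of its slope. We direct augmenting paths away from the root. A crossing augmentation is **charged** to its root if it leaves the slope of the root at the upper end. It is charged to its last node if it enters the slope of that node at the lower end.

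An uncharged crossing path leaves the slope of its root through the middle junction and does not end in the next slope. Hence, its tree passes all of $S_2$ or $S_3$ upward.

**Lemma 6.2.**

(a) *A free node which is not lonely is covered by an internal augmentation from the first root with probability at least $\gamma^2/m$.*

(b) *In a slope with $j$ free nodes, an internal augmentation occurs with probability at most $C_1j/m$.*

(c) *An augmentation charged to a given free node $z$ occurs with probability at most $C_2\theta^{d(z)}/m$.*

*Proof.* Let $z$ be free and not lonely. If $z$ has a target, it is the first root with probability $1/m$, and Lemma 6.1(a) applies. Otherwise, $z$ is the only free node in the lowest dirty valve of its slope. Apply Lemma 5.1(b) to the lower link of the next dirty valve above, and let $y$ be the free end of the resulting path. If $y$ is the first root, the search crosses that link, descends, and finds $z$ with probability at least $\gamma^2$. This proves (a).

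Part (b) follows from Lemma 6.1(b).

By Lemmas 6.1(b) and 5.3(b), an augmentation is charged to $z$ as its root with probability at most $(C_1/m)\theta^{d(z)-1}$. For a charge to $z$ as the last node, some tree must cross the middle junction toward $z$. At most nine of the possible roots are separated from that junction by exactly $i$ dirty valves. By Lemmas 6.1(b) and 5.3(a), the expected number of such trees is at most
$$\frac{9C_1}{m}\sum_{i\ge0}(1-\gamma)^i=\frac{9C_1}{\gamma m}.$$
The tree must then pass at least $d(z)$ valves upward. Lemma 5.3(b) gives (c). ■

**Theorem 6.3.** *There is a constant $\varepsilon>0$ with the following property: If $nR\le e^{\varepsilon n}$, there is a graph on $n$ nodes with maximum degree four on which $KM(R)$, started with the empty matching, ends with expected deficit at least $\varepsilon n/\ln(nR)$.*

*Proof.* Take as many disjoint copies of $\Gamma$ as possible, and fill up with isolated nodes. The value of $s$ will be chosen below. Fix one copy $\Gamma$. A call **visits** $\Gamma$ if some node of $\Gamma$ becomes a root.

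The lists in $\Gamma$ and the relative order of its roots are independent of whether a visit occurs. A visit is therefore a random call on $\Gamma$, except that it may be cut short between two trees by a success elsewhere. The first tree is always completed. Hence, until the first crossing augmentation, Lemma 6.2 holds for every visit, given the past.

A visit is **early** if no crossing augmentation has occurred in $\Gamma$ before and $S_2\cup S_3$ still contains a free node. Consider the following events:

- $E_1$: In some call, a tree passes all of $S_2$ or $S_3$ upward.
- $E_2$: In an early visit, an augmentation is charged to a node which is not lonely.
- $E_3$: In an early visit, an augmentation is charged to a lonely node.

Suppose that none of them occurs. Then, no early visit yields a crossing augmentation. A later one would join $S_1$ and $S_4$ and would imply $E_1$. Thus, no junction is ever matched, and $\Gamma$ contributes at least one to the final deficit.

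*The event $E_1$.* In each call, at most one tree can enter $S_2$ from below while its lowest valve is untouched, and the same holds for $S_3$. By Lemma 5.3,
$$\Pr(E_1)\le2nR\,\theta^{s-1}.\tag{1}$$

*The event $E_2$.* Put $w(z)=C_2\gamma^{-2}\theta^{d(z)}$. The sum of these weights over $\Gamma$ is at most the constant $W=54C_2\gamma^{-2}/(1-\theta)$. During the early visits, we follow the quantity
$$\Phi=\prod_{z\in\Gamma\text{ free}}\frac1{1+w(z)}.$$
If $E_2$ occurs, we set $\Phi$ to zero. Any other crossing augmentation leaves it unchanged. After the early visits, it is kept fixed.

An internal augmentation with the ends $y,z$ multiplies $\Phi$ by at least $1+w(y)+w(z)$. By Lemma 6.2(a), the expected gain in an early visit is at least
$$\Phi\,\frac{\gamma^2}{m}\sum_z w(z),$$
where $z$ runs through the free nodes which are not lonely. By Lemma 6.2(c), the same expression bounds the expected loss from above.

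So the expectation of $\Phi$ does not decrease. Initially, $\Phi\ge e^{-W}$. The number of visits is bounded, and $\Phi\le1$ throughout. Hence,
$$\Pr(E_2)\le1-e^{-W}.\tag{2}$$

*The event $E_3$.* The slopes $S_2$ and $S_3$ have even order, so they contain no lonely node in an early visit. Let $z\in S_1\cup S_4$, and put $\delta=\gamma^2/C_1$.

Suppose that $z$ is one of $j\ge3$ free nodes of its slope. By Lemma 6.2(a) and (b), in every early visit, an internal augmentation in this slope covers $z$ with conditional probability at least $\delta/j$. To become lonely, $z$ must survive one such augmentation for every odd $j$ from $9(s+1)$ down to 3. This has probability at most
$$\prod_j\Bigl(1-\frac\delta j\Bigr)\le s^{-\delta/2}.$$

Now let $z$ be lonely, and consider an early visit in which $S_2\cup S_3$ has $2i$ free nodes. By Lemma 6.2(a), an internal augmentation reduces $i$ with probability at least $\gamma^2i/m$. By Lemma 6.2(c), an augmentation is charged to $z$ with probability at most $\gamma^2w(z)/m$. The former event can happen only once for each value of $i$. Hence, the latter happens at this value with total probability at most $w(z)/i$. Summing over $i\le9s$ and over $z$, we obtain
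$$\Pr(E_3)\le W\,s^{-\delta/2}\,(1+\ln(9s)).\tag{3}$$

There is an even $s\le C_3\ln(nR)$ for which the bounds (1) and (3) are both at most $e^{-W}/4$. By (2), every copy of $\Gamma$ then contributes to the deficit with probability at least $e^{-W}/2$.

A copy has $9(4s+2)\le54s$ nodes. If $\varepsilon\le1/(54C_3)$, this is at most $n$, and there are at least $n/(108C_3\ln(nR))$ copies. The assertion follows with $\varepsilon=e^{-W}/(216C_3)$. ■

This matches Theorem 3.1(b) with $\Delta=4$.

## SUMMARY

With a fixed order, the Kameda–Munro search is exactly a $2/3$-approximation for cardinality matching. With random orders, its worst-case deficit is, up to a constant factor, the one obtained by waiting until it follows a short augmenting path by chance.

In particular, for every polynomial bound on $R$, there are graphs and initial matchings for which a constant fraction of the optimum is lost with high probability. If a correct search takes over at that point, it has to perform $\Omega(n)$ augmentations. To reach a maximum matching with high probability from every initial matching, $R=n^{\Theta(n)}$ is necessary and sufficient. An exponential value of $R$ remains necessary for maximum degree four and the empty initial matching.

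Cardinality matching is a special case of the balanced flow problem, so the lower bounds also apply to the depth first search in balanced networks. Our guarantees are proved for cardinality matching only. We have not optimized the constants, and we make no claim about typical inputs.

One gap remains. For unbounded degrees and the empty initial matching, the bounds of Theorems 3.1 and 6.3 differ by a factor of $\log n$. We do not know whether $KM(1)$ can lose a constant fraction of the optimum in that case as $n$ grows.

## REFERENCES

[1] D. Banasik, A. Bhalla, V. Dani, T. P. Hayes, Y. Huang, J. Li, S. Pettie, and Y. Yu, Giving sublinear matching algorithms a reality check, arXiv:2612.06127, 2026.

[2] M. Bergdolt, Tiefensuche in balancierten Netzwerken: Ein neuer Ansatz zur Lösung von Matching-Problemen, Master's Thesis, Universität Augsburg, 1996 (cited after [6]).

[3] V. Dani and T. P. Hayes, A sublinear-time algorithm for nearly-perfect matchings in regular non-bipartite graphs, Proceedings of the ACM-SIAM Symposium on Discrete Algorithms, 2025.

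[4] M. Dyer and A. Frieze, Randomized greedy matching, Random Struct Algor 2 (1991), 29–45.

[5] J. Edmonds, Paths, trees, and flowers, Can J Math 17 (1965), 449–467.

[6] C. Fremuth-Paeger and D. Jungnickel, Balanced network flows. II. Simple augmentation algorithms, Networks 33 (1999), 29–41.

[7] H. N. Gabow, The weighted matching approach to maximum cardinality matching, Fund Inform 154 (2017), 109–130.

[8] H. N. Gabow and R. E. Tarjan, Faster scaling algorithms for general graph matching problems, J ACM 38 (1991), 815–853.

[9] M. Henzinger, S. Khan, R. Paul, and C. Schulz, Dynamic matching algorithms in practice, arXiv:2004.09099, 2020.

[10] J. E. Hopcroft and R. M. Karp, An $n^{5/2}$ algorithm for maximum matchings in bipartite graphs, SIAM J Comput 2 (1973), 225–231.

[11] T. Kameda and I. Munro, A $O(|V|\cdot|E|)$ algorithm for maximum matching of graphs, Computing 12 (1974), 91–98.

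[12] K. Mehlhorn and R. Nobahari, Gabow's $O(\sqrt nm)$ maximum cardinality matching algorithm, revisited, arXiv:2603.22909, 2026.
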